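\documentclass{article}

\usepackage{a4wide}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\N}{{\mathbb N}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\CC}{{\mathbb C}}
\newcommand{\TT}{{\mathbb T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\np}[1]{\|#1\|_p}
\newcommand{\av}[1]{\operatorname{Av}\left(#1\right)}

\title{Linear versus quadratic rates of ($T$-)asymptotic regularity of the generalized Krasnoselskii-Mann-type iteration}
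\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
We construct an infinite-dimensional uniformly convex Banach space $X$ in which the Krasnoselskii-Mann iteration with a constant parameter in $(0,1)$ satisfies $\|x_n-Tx_n\|\le C\operatorname{dist}(x_0,Fix(T))/n$, with a single constant $C$ for all nonexpansive $T:X\to X$ that have a fixed point. In this space the generalized iteration has linear rates of ($T$-)asymptotic regularity for both choices of parameters for which Firmino and Leu\c{s}tean obtained quadratic rates in Hilbert spaces. Any such space must fail the uniform approximation property. We also show that, for a constant parameter and a modulus of convexity of power type, $1/n$ and $1/\sqrt n$ are the only possible orders of the worst-case residual.
\end{abstract}

\section{Introduction}

Let $X\neq\{0\}$ be a real Banach space and let $T:X\to X$ be nonexpansive, with a nonempty set $Fix(T)$ of fixed points. Given $x_0\in X$, vectors $r_n\in X$ and numbers $\alpha_n,\beta_n\ge0$ with $\alpha_n+\beta_n\le1$, the \emph{generalized Krasnoselskii-Mann-type iteration} of Kanzow and Shehu \cite{KanShe17} is
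\begin{equation}\label{gKM}
x_{n+1}=\alpha_nx_n+\beta_nTx_n+r_n.
\end{equation}
The Krasnoselskii-Mann iteration is the case $\alpha_n=1-\beta_n$, $r_n=0$. In general the right-hand side of \eqref{gKM} is not a convex combination, which is why $T$ is defined on the whole space.

A function $\Phi:\N\to\N$ is a \emph{rate of $T$-asymptotic regularity} if $\|x_n-Tx_n\|\le\frac1{k+1}$ whenever $n\ge\Phi(k)$. Replacing $Tx_n$ by $x_{n+1}$ gives the notion of a \emph{rate of asymptotic regularity}. Once $X$, the parameter sequences and a number $b\geq 1$ are fixed, we call a rate \emph{uniform} if it is valid for all $T$ and $x_0$ such that
\begin{equation}\label{b}
\max\{\|x_0-z\|,\|z\|\}\le b\quad\text{for some }z\in Fix(T).
\end{equation}

Firmino and Leu\c{s}tean \cite{FirLeu25} used proof mining to obtain uniform rates for \eqref{gKM} in uniformly convex spaces. For two concrete choices of the parameters, their rates are quadratic in Hilbert spaces. For the Krasnoselskii-Mann iteration, the estimate
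\begin{equation}\label{CSV}
\|x_n-Tx_n\|\le \frac{2\operatorname{dist}(x_0,Fix(T))}{\sqrt{\pi\sum_{i<n}\beta_i(1-\beta_i)}}
\end{equation}
holds in every normed space. It is due to Baillon and Bruck \cite{BaiBru96} for constant parameters and to Cominetti, Soto and Vaisman \cite{ComSotVai14} in general, and it was extended to inexact iterations by Bravo, Cominetti and Pavez-Sign\'e \cite{BraComPav19}. The lower bounds of Bravo and Cominetti \cite{BraCom18} and of Contreras and Cominetti \cite{ConCom23} show that \eqref{CSV} is optimal over the class of all normed spaces. Plane rotations show that its order is optimal in Hilbert spaces. By Dvoretzky's theorem, the order is then optimal in \emph{every} infinite-dimensional space, provided that $T$ may be defined on a subspace only. This argument does not reach the setting of \cite{FirLeu25}, since a nonexpansive mapping of a plane need not have a nonexpansive extension to $X$.

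In this paper we ask how far the rates of \cite{FirLeu25} can be improved in a given space $X$. The answer turns out to involve the approximation property.
\begin{enumerate}
\item There is an infinite-dimensional uniformly convex space in which both examples of \cite{FirLeu25} have \emph{linear} uniform rates (Theorem~\ref{thm-example} and Proposition~\ref{prop-examples}).
\item In an infinite-dimensional uniformly convex space with the uniform approximation property, every uniform rate of $T$-asymptotic regularity is at least quadratic, for all parameters allowed in \cite{FirLeu25} (Corollary~\ref{cor-UAP}). This covers all equivalent uniformly convex norms on $\ell_p$ and $L_p[0,1]$.
\item If the modulus of convexity is of power type and $\sup_n\beta_n<1$, then the worst-case residual of the Krasnoselskii-Mann iteration has one of two orders. The spectra of the linear operators of norm at most one decide which of them occurs (Corollary~\ref{cor-KM}).
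\end{enumerate}
To our knowledge, no infinite-dimensional space with linear uniform rates was known, even for linear mappings $T$.

The closest earlier results concern linear operators. Lyubich \cite{Lyu70} and Gl\"uck \cite{Glu16} showed how the absence of Euclidean planes restricts the peripheral spectrum of individual contractions and contraction semigroups under compactness or regularity assumptions. For a single linear operator, the passage from a uniform spectral gap of its powers to an $O(1/n)$ estimate belongs to Beurling--Kato theory; see Borichev, Gomilko and Tomilov \cite{BorGomTom26} and Badea \cite{Bad26}. Theorem~\ref{thm-dichotomy}(ii) can be viewed as a nonlinear counterpart. Norms designed to restrict isometries or contractions were constructed by Jarosz \cite{Jar88} and by Fonf, Lin and Wojtaszczyk \cite{FonLinWoj10}. Our construction starts from Szankowski's subspaces of $\ell_p$ without the approximation property \cite{Sza78}.

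\mbox{}

Notations: $\delta_n=1-\alpha_n-\beta_n$ and $s_n=\sum_{i<n}\beta_i$. The unit circle is $\TT$, the imaginary unit is $\ii$, and $Df(x)$ is the derivative of $f$ at $x$. Operators are linear and bounded. A \emph{linear contraction} is an operator $X\to X$ of norm at most $1$.

\section{Generalized Krasnoselskii-Mann-type iteration}

The first lemma reduces upper bounds for \eqref{gKM} to the Krasnoselskii-Mann iteration.

\begin{lemma}\label{lem-restart}
Let $z\in Fix(T)$ and $m\le n$. Define $x'_m=x_m$ and $x'_{i+1}=(1-\beta_i)x'_i+\beta_iTx'_i$ for $i\geq m$. Then
\begin{align}
\|x_n-z\|&\le\|x_0-z\|+\sum_{i<n}(\delta_i\|z\|+\|r_i\|),\label{bounded}\\
\|x_n-Tx_n\|&\le\|x'_n-Tx'_n\|+2\sum_{i=m}^{n-1}(\delta_i\|x_i\|+\|r_i\|).\label{restart}
\end{align}
\end{lemma}
\begin{proof}
As in \cite{FirLeu25}, \eqref{bounded} follows from $x_{i+1}-z=\alpha_i(x_i-z)+\beta_i(Tx_i-z)-\delta_iz+r_i$. Since $x_{i+1}=(1-\beta_i)x_i+\beta_iTx_i-\delta_ix_i+r_i$, we have $\|x_{i+1}-x'_{i+1}\|\le\|x_i-x'_i\|+\delta_i\|x_i\|+\|r_i\|$. This gives \eqref{restart}, because $I-T$ is $2$-Lipschitz.
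\end{proof}

The second part of the next lemma is a classical estimate of Chernoff type; compare \cite{Kob75}.

\begin{lemma}\label{lem-KM}
Let $(x_n)$ be the Krasnoselskii-Mann iteration, with all $\beta_n>0$, and let $v_n=x_n-Tx_n$.
\begin{enumerate}
\item[(i)] $v_{n+1}=(1-\beta_n)v_n+\beta_nu_n$ for some $u_n$ with $\|u_n\|\le\|v_n\|$. Hence $(\|v_n\|)$ is nonincreasing.
\item[(ii)] For $i\le m$ and $k\in\N$, $\ \|x_m-T^kx_i\|^2\le\|v_0\|^2\big((s_m-s_i-k)^2+s_m-s_i\big)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), take $u_n=(Tx_n-Tx_{n+1})/\beta_n$. Part (ii) follows from the triangle inequality if $m=i$ or $k=0$. For $k\ge1$,
\[\|x_{m+1}-T^kx_i\|^2\le(1-\beta_m)\|x_m-T^kx_i\|^2+\beta_m\|x_m-T^{k-1}x_i\|^2.\]
Now use induction on $m$ and the inequality $(1-\beta)t^2+\beta(t+1)^2\le(t+\beta)^2+\beta$.
\end{proof}

\subsection{A linearization lemma in uniformly convex spaces}

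We say that $X$ is \emph{uniformly convex of power type} $q\ge2$ if it has a modulus of uniform convexity $\eta(\varepsilon)=c\varepsilon^q$ with $c>0$, that is, $\|\frac12(u+v)\|\le1-c\|u-v\|^q$ on the unit ball. By scaling and convexity,
\begin{equation}\label{uc}
\|(1-t)u+tv\|\le r-2ct(1-t)\|u-v\|^q\quad\text{if }\|u\|,\|v\|\le r\le1\text{ and }t\in[0,1].
\end{equation}
The following lemma combines Bruck's argument for approximate affinity \cite{Bru81} with Lindenstrauss's method of averaging derivatives \cite{Lin64}. It is here that mappings must be defined on all of $X$.

\begin{lemma}\label{lem-linear}
Let $X$ be uniformly convex of power type and $m\ge1$. There are $C>0$ and $\gamma\in(0,1)$ with the following property. Suppose that $R:X\to X$ is nonexpansive, $r,\omega>0$, and $y_0,\dots,y_m\in X$ satisfy
\[\|y_i-y_l\|\le r\quad\text{and}\quad\|y_i-y_l\|-\|Ry_i-Ry_l\|\le\omega r\quad\text{for all }i,l.\]
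Then some linear contraction $A$ satisfies $\|A(y_i-y_l)-(Ry_i-Ry_l)\|\le C\omega^\gamma r$ for all $i,l$.
\end{lemma}
\begin{proof}
We may assume that $r=1$ and $\omega\le1$. We first show that, for all convex combinations,
\begin{equation}\label{affine}
\Big\|R\Big(\sum t_iy_i\Big)-\sum t_iRy_i\Big\|\le C\omega^\gamma.
\end{equation}
Let $m=1$, $0<t<1$ and $y=(1-t)y_0+ty_1$. The vectors $u=(Ry_1-Ry)/(1-t)$ and $v=(Ry-Ry_0)/t$ have norm at most $\|y_1-y_0\|$, and $(1-t)u+tv=Ry_1-Ry_0$. By \eqref{uc}, $2ct(1-t)\|u-v\|^q\le\omega$. So the left-hand side of \eqref{affine}, which is $t(1-t)\|u-v\|$, is at most $(\omega/2c)^{1/q}$.

For $m>1$ and $t_m<1$, put $y_i'=(1-t_m)y_i+t_my_m$ for $i<m$. By the case $m=1$, $Ry_i'$ is within $C\omega^{1/q}$ of $(1-t_m)Ry_i+t_mRy_m$. Hence the $y_i'$ satisfy the hypotheses with $C'\omega^{1/q}$ in place of $\omega$. As $\sum t_iy_i=\sum_{i<m}\frac{t_i}{1-t_m}y_i'$, \eqref{affine} follows by induction.

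After translations, $y_0=Ry_0=0$. Fix a smooth probability density $\phi$ with compact support in $\{t\in\R^m:t_i>0,\ \sum t_i<1\}$ and write $y(t)=\sum_{i=1}^m t_iy_i$. Let $F\subseteq X$ be a finite-dimensional subspace containing the $y_i$. Mollification gives a smooth nonexpansive $R_F:F\to X$ within $\omega^\gamma$ of $R|_F$. The operator $A_F=\int DR_F(y(t))\phi(t)\,dt$ from $F$ to $X$ has norm at most $1$. Integrating by parts,
\[A_Fy_i-Ry_i=-\int\Big(R_F(y(t))-\sum_lt_lRy_l\Big)\partial_i\phi(t)\,dt\qquad(1\le i\le m).\]
By \eqref{affine}, this has norm at most $C''\omega^\gamma$. Since $X$ is reflexive, we can take for $A$ the pointwise weak limit of $(A_F)$ along an ultrafilter refining the order filter on the subspaces $F$.
\end{proof}

\section{Spectral notions, lemmas and hypotheses}

We give the complexification $X_\CC$ the norm $\|\zeta\|=\max_t\|\operatorname{Re}(e^{\ii t}\zeta)\|$. Operators on $X$ extend to $X_\CC$ with the same norm. Define
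\[\Sigma(X)=\Big\{\lambda\in\TT:\ \inf\big\{\|A\zeta-\lambda\zeta\|: A\text{ a linear contraction on }X,\ \zeta\in X_\CC,\ \|\zeta\|=1\big\}=0\Big\}.\]
We call $X$ \emph{rotational} if $\Sigma(X)=\TT$.

\begin{lemma}\label{lem-spectral}
In the following, $A$ ranges over the linear contractions on $X$.
\begin{enumerate}
\item[(i)] If $X$ is rotational, then $\sup_A\|f(A)\|\ge\max_{\TT}|f|$ for every real polynomial $f$.
\item[(ii)] If $X$ is not rotational, then there are integers $N,L\ge1$ such that
\begin{equation}\label{KT}
\sup_A\|A^{NL}(I-A^N)\|\le\frac14.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mathbf A$ be the direct sum of all $A$, acting on an $\ell_\infty$-sum of copies of $X_\CC$. Then $\|f(\mathbf A)\|=\sup_A\|f(A)\|$. Boundary points of the spectrum are approximate eigenvalues, so $\Sigma(X)=\sigma(\mathbf A)\cap\TT$. The spectral mapping theorem gives (i).

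The set $\Sigma(X)$ is closed, and it is stable under taking powers because $\|A^j\zeta-\lambda^j\zeta\|\le j\|A\zeta-\lambda\zeta\|$. If it is not $\TT$, it misses an arc and therefore consists of roots of unity of bounded order. Thus $\sigma(\mathbf A^N)\cap\TT\subseteq\{1\}$ for some $N$. By the Katznelson--Tzafriri theorem \cite{KatTza86}, $\|B^L(I-B)\|\to0$ as $L\to\infty$ whenever $\|B\|\le1$ and $\sigma(B)\cap\TT\subseteq\{1\}$. Taking $B=\mathbf A^N$ gives (ii).
\end{proof}

The space $X$ has the \emph{uniform approximation property} if there are $\lambda\ge1$ and a function $d:\N\to\N$ such that any $n$ vectors of $X$ are fixed by some operator on $X$ of norm at most $\lambda$ and rank at most $d(n)$. This property is invariant under isomorphisms, and it holds in $L_p$-spaces and in reflexive Orlicz spaces \cite{PelRos75,LinTza76}. If a uniformly convex space has it, then it has it with every $\lambda>1$ (Lindenstrauss and Tzafriri \cite{LinTza76}; see also \cite[Section~9]{Hei80}).

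\subsection{Hypotheses on the parameter sequences}

The first three hypotheses below are those of \cite{FirLeu25}, without their moduli:
\begin{align*}
(C1)&\quad\textstyle\sum_n\delta_n<\infty,&
(C2)&\quad\textstyle\alpha_n+\beta_n>0\text{ for all }n\text{ and }\sum_n\frac{\alpha_n\beta_n}{\alpha_n+\beta_n}=\infty,\\
(C3)&\quad\textstyle\sum_n\|r_n\|<\infty,&
(C4)&\quad\beta_n\le\bar\beta\text{ for all }n,\text{ where }\bar\beta\in(0,1).
\end{align*}
Under (C1) and (C3), put $M=2b+b\sum_n\delta_n+\sum_n\|r_n\|$. If \eqref{b} holds, then $\|x_n-z\|\le M$ and $\|x_n\|\le M$ by \eqref{bounded}. If all $\alpha_n+\beta_n$ are positive, put
\[\Pi=\prod_{n=0}^\infty(\alpha_n+\beta_n),\qquad\tau_n=\sum_{i<n}\frac{\alpha_i\beta_i}{(\alpha_i+\beta_i)^2}\le\frac n4.\]
In that case (C1) implies $\Pi>0$.

\section{Main results}

Our main result is the following example.

\begin{theorem}\label{thm-example}
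Let $\varepsilon>0$. For every $p<2$ sufficiently close to $2$, there is an infinite-dimensional Banach space $X$ which is $(1+\varepsilon)$-isomorphic to a subspace of $\ell_p$, is uniformly convex of power type $2$, and is not rotational.

For every $\bar\beta\in(0,1)$ there is a constant $C$ such that, for all nonexpansive $T:X\to X$ and $z\in Fix(T)$, each Krasnoselskii-Mann iteration with (C4) satisfies
\[\|x_n-Tx_n\|\le\frac{C\|x_0-z\|}{1+\sum_{i<n}\beta_i}\qquad\text{for all }n\in\N.\]
\end{theorem}

The second assertion comes from a general alternative. For fixed parameter sequences, let $\cE_n(X,b)$ be the supremum of $\|x_n-Tx_n\|$ over all nonexpansive $T:X\to X$ and all $x_0$ satisfying \eqref{b}.

\begin{theorem}\label{thm-dichotomy}
\begin{enumerate}
\item[(i)] If $X$ is rotational and $\alpha_n+\beta_n>0$ for all $n$, then
\[\cE_n(X,b)\ge\frac{b\Pi}{2\sqrt{1+\tau_n}}\ge\frac{b\Pi}{\sqrt{n+4}}.\]
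This remains true if the supremum is restricted to linear contractions.
\item[(ii)] Suppose that $X$ is uniformly convex of power type and not rotational, and that (C1), (C3), (C4) hold. Then, with $C$ depending only on $X$ and $\bar\beta$,
\[\cE_n(X,b)\le\frac{CM}{1+s_n-s_m}+2\sum_{i=m}^{n-1}(M\delta_i+\|r_i\|)\qquad\text{for all }m\le n.\]
\end{enumerate}
\end{theorem}

The next theorem explains why an unusual space is needed in Theorem~\ref{thm-example}.

\begin{theorem}\label{thm-UAP}
Every infinite-dimensional uniformly convex Banach space with the uniform approximation property is rotational.
\end{theorem}

We prove the three theorems in Section~\ref{proofs}. Here are two consequences.

\begin{corollary}\label{cor-UAP}
Let $X$ be as in Theorem~\ref{thm-UAP} and assume (C1), (C2), (C3). Then every uniform rate $\Phi$ of $T$-asymptotic regularity satisfies $\Phi(k)\ge b^2\Pi^2(k+1)^2-4$ for all $k$.
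\end{corollary}
\begin{proof}
Use Theorem~\ref{thm-dichotomy}(i) with $n=\Phi(k)$.
\end{proof}

\begin{corollary}\label{cor-KM}
Let $X$ be uniformly convex of power type. For the Krasnoselskii-Mann iteration with (C4), and up to factors depending only on $X$ and $\bar\beta$,
\[\cE_n(X,b)\asymp\begin{cases}b(1+s_n)^{-1/2}&\text{if $X$ is rotational},\\ b(1+s_n)^{-1}&\text{otherwise}.\end{cases}\]
Both cases occur in infinite dimension.
\end{corollary}
\begin{proof}
Here $\Pi=1$, $M=2b$ and $(1-\bar\beta)s_n\le\tau_n\le s_n$. The first case follows from Theorem~\ref{thm-dichotomy}(i), \eqref{CSV} and $\cE_n(X,b)\le2b$. In the second case, the upper bound is Theorem~\ref{thm-dichotomy}(ii) with $m=0$. For the lower bound, take $\|x_0\|=b$ and $T=(1-t)I$ with $t=\frac1{2(1+s_n)}$. Then $\|x_n-Tx_n\|=bt\prod_{i<n}(1-t\beta_i)\ge bt/2$.
\end{proof}

In particular, the order in Theorem~\ref{thm-example} cannot be improved. Our lower bounds concern uniform rates, so the mapping may depend on $n$. The constant in Theorem~\ref{thm-example} comes from compactness arguments, and we give no numerical value for it.

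\section{Examples}

The two examples of \cite[Section~5]{FirLeu25} use $r_n=r^*/(n+L)^2$, where $r^*\in X$ and $L\ge1$, together with
\[\alpha_n=1-\lambda,\ \ \beta_n=\lambda\qquad\text{or}\qquad\alpha_n=\lambda,\ \ \beta_n=1-\lambda-\frac1{(n+J)^2}.\]
Here $0<\lambda<1$ in the first example, while $J\ge2$ and $0<\lambda<1-J^{-2}$ in the second. Both satisfy
\begin{equation}\label{ex}
0<\underline\beta\le\beta_n\le\bar\beta<1,\qquad\delta_n+\|r_n\|\le\frac G{(n+1)^2}
\end{equation}
for suitable constants $\underline\beta,\bar\beta,G$.

\begin{proposition}\label{prop-examples}
Assume \eqref{ex}. Let $X$ be uniformly convex of power type and not rotational, for instance the space of Theorem~\ref{thm-example}, and let $C$ be as in Theorem~\ref{thm-dichotomy}(ii). Then
\[\Phi(k)=\left\lceil M\left(2C/\underline\beta+5G\right)\right\rceil(k+1)\]
is a uniform rate of both $T$-asymptotic regularity and asymptotic regularity.
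\end{proposition}
\begin{proof}
Let $n\ge1$ and $m=\lceil n/2\rceil$. Then $1+s_n-s_m\ge\underline\beta n/2$ and $\sum_{i\ge m}(i+1)^{-2}\le2/n$. Since $M\ge1$, Theorem~\ref{thm-dichotomy}(ii) gives $\|x_n-Tx_n\|\le M(2C/\underline\beta+4G)/n$. Moreover,
\[\|x_{n+1}-x_n\|=\|\beta_n(Tx_n-x_n)-\delta_nx_n+r_n\|\le\|x_n-Tx_n\|+\frac{MG}n.\qedhere\]
\end{proof}

\section{Proof of the main results}\label{proofs}

\subsection{Proof of Theorem~\ref{thm-dichotomy}}

For (i), let $T$ be a linear contraction and $z=0$. Then $x_n-Tx_n=f(T)x_0+w$, where $f(\lambda)=(1-\lambda)\prod_{i<n}(\alpha_i+\beta_i\lambda)$ and $w$ does not depend on $x_0$. For one of the starting points $\pm x_0$, the residual is at least $\|f(T)x_0\|$. Lemma~\ref{lem-spectral}(i) therefore gives $\cE_n(X,b)\ge b\max_\TT|f|$. Choose $\lambda\in\TT$ with $|1-\lambda|^2=t:=\frac1{2(1+\tau_n)}$. As $|\alpha_i+\beta_i\lambda|^2=(\alpha_i+\beta_i)^2-\alpha_i\beta_it$,
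\[|f(\lambda)|^2\ge\Pi^2\,t(1-t\tau_n)\ge\frac{\Pi^2}{4(1+\tau_n)}.\]
This proves (i). Part (ii) follows from \eqref{restart} and the next proposition.

\begin{proposition}\label{prop-upper}
Let $X$ be uniformly convex of power type and not rotational. There is $C=C(X,\bar\beta)$ such that each Krasnoselskii-Mann iteration with (C4) satisfies $(1+s_n)\|x_n-Tx_n\|\le C\|x_0-z\|$ for all $n$ and all $z\in Fix(T)$.
\end{proposition}
\begin{proof}
We discard the steps with $\beta_i=0$. Put $a_i=\|v_i\|=\|x_i-Tx_i\|$ and $d=\|x_0-z\|$. All constants, including those implied by $O(\cdot)$, depend only on $X$ and $\bar\beta$.

\medskip
\noindent\textbf{Claim:} There are $C_1,S_0\ge1$ such that $a_n\le\frac14a_0+C_1d/s_n$ whenever $s_n\ge S_0$.
\medskip

The claim implies $s_na_n\le C_2d$, where $C_2=8\max\{C_1,S_0\}$, by induction on $n$. Indeed, if $s_n\le4S_0$, use $a_n\le2d$. Otherwise there is $m<n$ with $\frac12s_n\le s_m\le\frac34s_n$. The claim for the iteration started at $x_m$ gives $s_na_n\le\frac12s_ma_m+4C_1d\le C_2d$. So the proposition holds with $C=C_2+2$.

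\medskip
\noindent\textbf{Proof of claim:}
Rescale so that $a_0=1$, write $S=s_n$, and replace $\beta_i$ by $\bar\beta$ for $i\ge n$. Let $x(\cdot):[0,\infty)\to X$ be the piecewise affine curve with $x(s_i)=x_i$. It is $1$-Lipschitz, it stays within $d$ of $z$, and its derivative on $(s_i,s_{i+1})$ is $-v_i$. Rounding $s$ and $s+j$ down to points of $(s_i)$ in Lemma~\ref{lem-KM}(ii), we get
\begin{equation}\label{chernoff}
\|x(s+j)-T^jx(s)\|\le2+\sqrt{j+2}\le4\sqrt j\qquad(s\ge0,\ j=1,2,\dots).
\end{equation}
Write
\[\Delta_kf(s)=f(s+k)-f(s),\qquad\av f=\frac1S\int_0^S\|f(s)\|\,ds,\qquad e_k=\frac1k\av{\Delta_k^2x}.\]
Thus $e_k$ measures how much the curve bends at scale $k$.

\emph{Step 1: comparing the scales $k$ and $2k$.} Take $N,L$ from \eqref{KT}, put $m=N(L+4)$, and take $\gamma$ from Lemma~\ref{lem-linear} for this $m$. Let $k=Nj\le S$ with an integer $j\ge1$. For $s\ge0$, put $y_i=x(s+ij)$ and
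\[\omega(s)=j^{-1/2}+\frac1j\sum_{0\le i<l\le m}\big(\|y_i-y_l\|-\|T^jy_i-T^jy_l\|\big).\]
The function $\varphi(s)=\frac1j\sum_{0\le i<l\le m}\|y_i-y_l\|$ is nonnegative and $O(1)$. By \eqref{chernoff}, $\omega(s)\le\varphi(s)-\varphi(s+j)+O(j^{-1/2})$. Integration and Jensen's inequality give
\begin{equation}\label{omega}
\av{\omega^\gamma}=O\big((k/S)^\gamma+k^{-\gamma/2}\big).
\end{equation}

Fix $s$ and apply Lemma~\ref{lem-linear} with $R=T^j$ and $r=mj$. Together with \eqref{chernoff}, it gives a linear contraction $A$ with $A(y_{i+1}-y_i)=y_{i+2}-y_{i+1}+O(k\omega(s)^\gamma)$ for $i<m$. Put $B=A^N$ and $w=\sum_{i<N}A^i(y_1-y_0)$. Then
\[\Delta_kx(s+lk)=B^lw+O(k\omega(s)^\gamma)\qquad(0\le l\le L+3).\]
Up to errors of the same size, $\Delta_k^2x(s)$ equals $(B-I)w$, while $4\Delta_k^2x(s+Lk)-\Delta_{2k}^2x(s+Lk)$ equals
\[B^L\big(4I-(I+B)^2\big)(B-I)w=(3I+B)\,B^L(I-B)\,(B-I)w.\]
By \eqref{KT}, $\|(3I+B)B^L(I-B)\|\le1$. Hence
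\[4\|\Delta_k^2x(s+Lk)\|\le\|\Delta_{2k}^2x(s+Lk)\|+\|\Delta_k^2x(s)\|+O(k\omega(s)^\gamma).\]
Average this over $s\in[0,S]$. The second differences are $O(k)$, so the shift by $Lk$ changes their averages by $O(k^2/S)$. Using \eqref{omega}, we obtain
\begin{equation}\label{scales}
3e_k\le2e_{2k}+O\big((k/S)^\gamma+k^{-\gamma/2}\big).
\end{equation}

\emph{Step 2: summing over the scales.} Let $k_0$ be a positive multiple of $N$ and $k_1=2^lk_0\le S$ with $l\geq1$. Add \eqref{scales} for $k=k_0,2k_0,\dots,k_1/2$. Since $e_{k_1}\le4d/k_1$, the sum of the corresponding $e_k$ is at most $8d/k_1+O((k_1/S)^\gamma+k_0^{-\gamma/2})$. We have $\frac1k\Delta_k=\frac1{2k}\Delta_{2k}-\frac1{2k}\Delta_k^2$ and $\|\Delta_{k_1}x(s)\|\le2d$. It follows that
\begin{equation}\label{macro}
\frac1{k_0}\av{\Delta_{k_0}x}\le\frac{6d}{k_1}+O\big((k_1/S)^\gamma+k_0^{-\gamma/2}\big).
\end{equation}

\emph{Step 3: the scales below $k_0$.} Lemma~\ref{lem-KM}(i) and \eqref{uc} give $2c(1-\bar\beta)\beta_i\|u_i-v_i\|^q\le a_i-a_{i+1}$. So $\sum_i\beta_i\|u_i-v_i\|^q=O(1)$. The jumps of the derivative $\dot x$ have size $\beta_i\|u_i-v_i\|$. By H\"older's inequality, the variation of $\dot x$ on $[0,2S]$ is $O(S^{1-1/q})$. Therefore
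\[\av{\dot x-\Delta_{k_0}x/k_0}=O(k_0S^{-1/q}).\]
As $a_n\le\av{\dot x}$, \eqref{macro} yields
\[a_n\le\frac{6d}{k_1}+C_3\big((k_1/S)^\gamma+k_0^{-\gamma/2}+k_0S^{-1/q}\big).\]
Fix $k_0$ with $C_3k_0^{-\gamma/2}\le\frac1{12}$ and $\varepsilon\in(0,1)$ with $C_3\varepsilon^\gamma\le\frac1{12}$. For all large $S$, we have $C_3k_0S^{-1/q}\le\frac1{12}$ and can choose $k_1\in(\varepsilon S/2,\varepsilon S]$. The claim follows with $C_1=12/\varepsilon$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm-UAP}}

Suppose that $X$ is not rotational. Take $N,L$ from \eqref{KT}, and put $n=N(L+1)$ and $\varepsilon=\frac1{12n}$. Choose unit vectors $u_0,u_1,\dots$ at mutual distances at least $1$. There is $d$ such that, for every $n$-element set $J\subseteq\N$, some operator $R_J$ of norm at most $1+\varepsilon$ and rank at most $d$ fixes all $u_i$ with $i\in J$.

Let $F_J$ be the range of $R_J$. An Auerbach basis identifies $F_J$ with a space $\R^{d'}$, $d'\le d$, whose norm lies between the $\ell_\infty$- and $\ell_1$-norms. Such norms, together with $n$ marked unit vectors, form a compact set. So we can colour the sets $J$ with finitely many colours in the following way: if $J$ and $J'$ have the same colour, then some $U:F_J\to F_{J'}$ with $\|U\|\le1+\varepsilon$ maps the vectors $(u_i)_{i\in J}$, in their order, to within $\varepsilon$ of the vectors $(u_i)_{i\in J'}$.

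By Ramsey's theorem, there are $i_0<\dots<i_n$ such that $J=\{i_0,\dots,i_{n-1}\}$ and $J'=\{i_1,\dots,i_n\}$ have the same colour. The linear contraction $A=(1+\varepsilon)^{-2}UR_J$ satisfies $\|Au_{i_l}-u_{i_{l+1}}\|\le3\varepsilon$ for $l<n$. Hence
\[\|A^{NL}(I-A^N)u_{i_0}\|\ge\|u_{i_{NL}}-u_{i_n}\|-6n\varepsilon\ge\frac12,\]
which contradicts \eqref{KT}.\qed

\subsection{A partial trace with almost diagonal values}

The rest of the paper proves Theorem~\ref{thm-example}. We first build a subspace of $\ell_p$ with finitely many distinguished operators. An operator of moderate norm cannot commute with all of them on an eigenvector for $e^\ii$. We then build a norm that forces exactly this commutation.

\begin{lemma}\label{lem-trace}
Let $1<p<2$. There are a closed subspace $V$ of $\ell_p$ and finitely many operators $B_\nu:\ell_p\to V$ and $B'_\nu:V\to\ell_p$ such that
\begin{enumerate}
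\item[(i)] $\|\sum_\nu B'_\nu B_\nu-I\|\le\frac1{10}$;
\item[(ii)] for every operator $R$ on $V$, there is a diagonal operator $\Lambda$ on the real space $\ell_p$ with $\|\sum_\nu B'_\nu RB_\nu-\Lambda\|\le\frac1{10}\|R\|$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \cite{Sza78}, some closed subspace $Z$ of $\ell_p$ fails the approximation property. By Grothendieck's criterion \cite[Theorem~1.e.4]{LinTza77} and the Hahn--Banach theorem, there are $z_m\in Z$ and $z_m^*\in\ell_p^*$, $m\ge1$, with
\[\|z_m\|\le1,\qquad\mu:=\sum_m\|z_m^*\|<\infty,\qquad\sum_mz_m^*(z_m)=1,\qquad\sum_mz_m^*(z)z_m=0\quad(z\in Z).\]
Write $\operatorname{tr}R=\sum_mz_m^*(Rz_m)$ whenever this makes sense. The last identity gives $\operatorname{tr}R=0$ for all $R:Z\to Z$ of rank one, and hence of finite rank. Choose $\varepsilon_j>0$ with $4\mu\sum_{j\ge1}j\varepsilon_j\le\frac1{20}$.

\emph{An increasing family.} Choose $1\le n_1<n_2<\cdots$ such that $t_j:=\sum_{m\le n_j}z_m^*(z_m)\ge\frac12$ and, for $j\geq 2$, $n_{j-1}\sum_{m>n_j}\|z_m^*\|\le\varepsilon_j$. Let $E_j=\operatorname{span}\{z_m:m\le n_j\}$. An operator $R:E_j\to E_i$ extends to an operator $Z\to E_i$ of norm at most $n_i\|R\|$, on which $\operatorname{tr}$ vanishes. Consequently
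\begin{equation}\label{down}
\Big|\sum_{m\le n_j}z_m^*(Rz_m)\Big|\le\varepsilon_j\|R\|\qquad\text{for }R:E_j\to E_i,\ i<j.
\end{equation}

\emph{A decreasing family.} Let $G_1\supseteq G_2\supseteq\cdots$ be closed subspaces of finite codimension in $\ell_p$ with intersection $Z$. We claim that
\[\sup\{|\operatorname{tr}R|:\ R:\ell_p\to G_n,\ \|R\|\le1\}\longrightarrow0.\]
Indeed, $\operatorname{tr}$ is continuous on bounded sets for the weak operator topology. If the claim failed, a cluster point would be an operator $R:\ell_p\to Z$ with $\operatorname{tr}R\ne0$. But composing $R$ with the basis projections of $\ell_p$ gives a bounded sequence of finite-rank operators into $Z$ converging strongly to $R$. So $\operatorname{tr}R=0$, which proves the claim.

Each $G_n$ is complemented in $\ell_p$. Hence we can select inductively a subsequence $(F_j)$ of $(G_n)$ such that
\begin{equation}\label{up}
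|\operatorname{tr}R|\le\varepsilon_i\|R\|\qquad\text{for }R:F_j\to F_i,\ i>j.
\end{equation}

\emph{The space $V$.} Let $Z_j$ be the closed span of $E_j\otimes F_j$ in $\ell_p(\N^2)$, and let $V$ be the $\ell_p$-sum of the $Z_j$. It is isometric to a subspace of $\ell_p$. For $m,l\ge1$, define
\[B_{ml}\,\xi=\big(\xi_j\,t_j^{-1}\mathbf 1_{m\le n_j}\,z_m\otimes z_l\big)_j,\qquad B'_{ml}(w_j)_j=\big((z_m^*\otimes z_l^*)(w_j)\big)_j.\]
Then $\sum_{m,l}\|B'_{ml}\|\|B_{ml}\|\le2\mu^2$ and $\sum_{m,l}B'_{ml}B_{ml}=I$.

Let $R$ be an operator on $V$, with blocks $R_{ij}:Z_j\to Z_i$. The $(i,j)$ entry of $\sum_{m,l}B'_{ml}RB_{ml}$ is
\[t_j^{-1}\sum_{m\le n_j}\sum_l(z_m^*\otimes z_l^*)\big(R_{ij}(z_m\otimes z_l)\big).\]
If $i<j$, apply \eqref{down} for each $l$ to $e\mapsto(I\otimes z_l^*)R_{ij}(e\otimes z_l)$, which has norm at most $\|z_l^*\|\|R\|$. If $i>j$, apply \eqref{up} for each $m\le n_j$ to $f\mapsto(z_m^*\otimes I)R_{ij}(z_m\otimes f)$. In both cases the entry has modulus at most $2\mu\varepsilon_{\max\{i,j\}}\|R\|$. The moduli of all off-diagonal entries thus add up to at most $\|R\|/20$.

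Finally, keep finitely many pairs $\nu=(m,l)$ such that the sum of $\|B'_{ml}\|\|B_{ml}\|$ over the remaining pairs is at most $\frac1{20}$.
\end{proof}

\subsection{The norm}

We first make some choices that do not depend on $p$. Fix $K\ge5$ with $3/K\le\varepsilon$, where $\varepsilon$ is as in Theorem~\ref{thm-example}. Fix a finite set $\cK$ of odd integers $k\ge3$ and numbers $c_k>0$, $k\in\cK$, such that
\begin{equation}\label{ck}
\sum_{k\in\cK}\frac1k>36,\qquad\sum_{k\in\cK}4k^2c_k\le1,\qquad\sum_{l\in\cK,\ l>k}(l+1)c_l\le2^{-k/2-1}c_k\quad(k\in\cK).
\end{equation}

Let $\frac32\le p<2$ and take $V,B_\nu,B'_\nu$ from Lemma~\ref{lem-trace}. Put $W=\ell_p$ and $X=W\oplus_pV$. Then $X\subseteq\ell_p(\Gamma)$ for a countable set $\Gamma$. We write $\np\cdot$ for this norm and reserve $\|\cdot\|$ for the new one. Let $Q_W,Q_V$ be the projections onto the two summands, and let $\iota:X\to W$ be a linear isometric embedding.

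There is a finite set $\cQ$ of bounded projections on $X$ such that
\begin{equation}\label{algebra}
\text{every $B_\nu\iota$ belongs to the algebra generated by $\cQ$.}
\end{equation}
To see this, note that if $S=Q_VSQ_W$, then $Q_V+S$ is a projection, so $S$ is a difference of two projections. The same holds with $V$ and $W$ exchanged. Now write $B_\nu\iota=B_\nu\iota Q_W+(B_\nu Q_W)(\iota Q_V)$.

Let $[h,y]=\np y^{2-p}\sum_jh_j|y_j|^{p-1}\operatorname{sgn}y_j$. Then $[y,y]=\np y^2$ and $|[h,y]|\le\np h\np y$. The derivative of $\np\cdot^2$ at $y$ is $2[\cdot,y]$. On bounded sets it is H\"older continuous with exponent $p-1$, and hence with exponent $\frac12$. We also use the inequality \cite{BalCarLie94}
\begin{equation}\label{BCL}
\np{y+h}^2+\np{y-h}^2\ge2\np y^2+2(p-1)\np h^2.
\end{equation}

Choose injections $\Gamma^k\to\N$, $k\in\cK$, with pairwise disjoint ranges. They identify $y_1\otimes\dots\otimes y_k\in\ell_p(\Gamma^k)$ with a vector $\Theta_k(y_1,\dots,y_k)\in W$. The multilinear maps $\Theta_k:X^k\to X$ satisfy
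\begin{equation}\label{tensor}
[\Theta_k(h_1,\dots,h_k),\Theta_l(y_1,\dots,y_l)]=\begin{cases}\prod_{i}[h_i,y_i]&\text{if }k=l,\\0&\text{if }k\ne l.\end{cases}
\end{equation}
In particular, they have norm $1$. Abbreviate $\Theta_k(y)=\Theta_k(y,\dots,y)$ and put
\[g_0(y)=\np y^2+\sum_{k\in\cK}c_k\np{y+\Theta_k(y)}^2.\]
This function is even. By \eqref{ck}, on the $\np\cdot$-unit ball $\mathbb B$ we have $0\le g_0\le2$ and $|Dg_0(y)h|\le3\np h$.

Moreover, $g_0$ is convex on $\mathbb B$. Indeed, let $y\pm h\in\mathbb B$. By Taylor's formula, the average of the two vectors $(y\pm h)+\Theta_k(y\pm h)$ is within $\frac12k^2\np h^2$ of $y+\Theta_k(y)$. All these vectors have norm at most $2$. So the second difference of $y\mapsto\np{y+\Theta_k(y)}^2$ is at least $-4k^2\np h^2$. By \eqref{BCL}, that of $\np\cdot^2$ is at least $\np h^2$, and \eqref{ck} gives the assertion.

We add one more term. Its derivative is deliberately irregular, which will let us separate its constituents. Let $\cR$ consist of $g_0$ and of the functions $\np{Qy}^2$ and $\np{(I-Q)y}^2$, $Q\in\cQ$. Let $\rho_1,\dots,\rho_d$ list the members of $\cR$ and all sums of two members of $\cR$. Fix $0<\gamma_1<\dots<\gamma_d<\frac12$ and an enumeration $(q_j)_{j\ge1}$ of the positive rationals. Define
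\[f_a(s)=\sum_j2^{-j}\max\{s-q_j,0\}^{1+\gamma_a}\qquad(1\le a\le d).\]
Each $f_a$ is convex and nondecreasing, and $f_a'$ is $\gamma_a$-H\"older. Since $f_a'(q_j+s)-f_a'(q_j)\ge2^{-j}s^{\gamma_a}$ for $s>0$,
\begin{equation}\label{rough}
\text{$f_a'$ is not H\"older with an exponent larger than $\gamma_a$ on any interval in $[0,\infty)$.}
\end{equation}
Put $g_1=\theta\sum_af_a\circ\rho_a$, where $\theta>0$ is so small that $g_1\le1$ and $|Dg_1(y)h|\le(2-p)\np h$ on $\mathbb B$. Then $g=K+g_0+g_1$ is even and convex on $\mathbb B$, where it satisfies $K\le g\le K+3$ and $|Dg(y)h|\le4\np h$.

For any function $\rho$ and $x\neq 0$, write $\hat\rho(x)=\rho(x/\np x)$. Define
\begin{equation}\label{norm}
\|x\|=\cN(x)=\np x\,\hat g(x),\qquad\|0\|=0.
\end{equation}

\begin{lemma}\label{lem-norm}
Formula \eqref{norm} defines a norm which is uniformly convex of power type $2$ and satisfies $K\np x\le\|x\|\le(K+3)\np x$.
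\end{lemma}
\begin{proof}
The two bounds are clear. By the convexity of $g$,
\[\|x\|=\sup_{\np y=1}\Big(\big(g(y)-Dg(y)y\big)\np x+Dg(y)x\Big),\]
and $g(y)-Dg(y)y\ge K-4\ge1$. So $\|\cdot\|-\np\cdot$ is a seminorm, and $\|\cdot\|$ is a norm. Let $\|x\|=\|y\|=1$, and put $u=x/\np x$ and $v=y/\np y$. Then
\[2-\|x+y\|\ge\np x+\np y-\np{x+y}\ge\frac{2-\np{u+v}}{K+3}\ge\frac{\np{u-v}^2}{8(K+3)},\]
where the last step uses \eqref{BCL}. Finally, $\|x-y\|\le2\|u-v\|/\|u\|\le4\np{u-v}$.
\end{proof}

We denote the space $(X,\|\cdot\|)$ by $X_p$.

\subsection{Rotations in an ultrapower}

Throughout this subsection we suppose that $e^\ii\in\Sigma(X_p)$. Choose linear contractions $A_n$ on $X_p$ and complex unit vectors $\zeta_n$ with $A_n\zeta_n-e^\ii\zeta_n\to0$.

Let $Y$ be the ultrapower of $X_p$ along a free ultrafilter $\cU$ on $\N$. It is uniformly convex, and hence reflexive. The norms, the form $[\cdot,\cdot]$, and the operators and functions on $X$ defined above are uniformly continuous on bounded sets. So they extend coordinatewise to $Y$, and we keep their names. Their identities and inequalities persist. So do the formulas for the derivatives and their H\"older continuity, because the Taylor remainders are uniform. In particular, $\np\cdot$ and all $\hat\rho_a$ have locally $\frac12$-H\"older derivatives on $Y\setminus\{0\}$.

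The sequence $(A_n)$ defines a linear contraction $A$ on $Y$, and $(\zeta_n)$ defines $\zeta\in Y_\CC\setminus\{0\}$ with $A\zeta=e^\ii\zeta$. The vectors $e_t=\operatorname{Re}(e^{\ii t}\zeta)$, $t\in\R$, span a plane, and $Ae_t=e_{t+1}$. The next lemma is a variant of the Jacobs--de Leeuw--Glicksberg decomposition \cite{LeeGli61}.

\begin{lemma}\label{lem-circle}
There are a projection $P$ of norm one on $(Y,\|\cdot\|)$, whose range $H$ contains all $e_t$, and a strongly continuous group $(U_t)_{t\in\R}$ of linear isometries of $(H,\|\cdot\|)$ with $U_1=A|_H$.
\end{lemma}
\begin{proof}
With closures taken in the weak operator topology, let
\[\cS_t=\bigcap_{r>0}\overline{\operatorname{conv}}\{A^n:n\in\N,\ |e^{\ii n}-e^{\ii t}|<r\}.\]
These are nonempty compact convex sets of mutually commuting linear contractions. We have $\cS_s\cS_t\subseteq\cS_{s+t}$, and $Re_s=e_{s+t}$ for $R\in\cS_t$. By the Markov--Kakutani theorem, there is $P\in\cS_0$ with $RP=P$ for all $R\in\cS_0$. So $P$ is a projection. Its range $H$ contains all $e_s$ and is invariant under every $\cS_t$.

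If $R\in\cS_t$ and $R'\in\cS_{-t}$, then $RR'=R'R=I$ on $H$. Therefore $U_t=R|_H$ does not depend on the choice of $R\in\cS_t$, and $(U_t)$ is a group of isometries. As $A\in\cS_1$, we have $U_1=A|_H$. If $t_n\to t$ and $R_n\in\cS_{t_n}$, then every cluster point of $(R_n)$ lies in $\cS_t$. Thus the group is weakly continuous, and by uniform convexity it is strongly continuous.
\end{proof}

Since $\|x+y\|\ge\|x\|$ for $x\in H$ and $y\in\ker P$,
\begin{equation}\label{orth}
D\cN(x)y=0\qquad(x\in H\setminus\{0\},\ y\in\ker P).
\end{equation}

\begin{lemma}\label{lem-rough}
Let $t\mapsto x_t\in Y\setminus\{0\}$ and $t\mapsto y_t\in Y$ be $C^1$ curves on an open interval, with $D\cN(x_t)y_t=0$ for all $t$. Then
\[\big(D\hat\rho_a(x_t)\dot x_t\big)\big(D\hat\rho_a(x_t)y_t\big)=0\qquad\text{for all $a$ and $t$.}\]
\end{lemma}
\begin{proof}
Put $u_a(t)=\hat\rho_a(x_t)$ and $w_a(t)=D\hat\rho_a(x_t)y_t$. Then $u_a$ is $C^1$ and $w_a$ is locally $\frac12$-H\"older. Differentiating \eqref{norm}, we see that the hypothesis reads
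\[\theta\sum_af_a'(u_a(t))\,w_a(t)=-D\hat g_0(x_t)y_t-\hat g(x_t)\frac{[y_t,x_t]}{\np{x_t}^2}.\]
The right-hand side is locally $\frac12$-H\"older.

Suppose that some $u_a'w_a$ does not vanish identically, and restrict to an interval on which it has no zero. Shrinking finitely many more times, we reach a compact interval on which, for each index $a$, either $u_a'w_a$ has no zero, or $u_a$ is constant, or $w_a=0$. The summands of the last two kinds are $\frac12$-H\"older.

Let $a$ be the least index of the first kind. All other summands are H\"older with an exponent larger than $\gamma_a$, and hence so is $(f_a'\circ u_a)w_a$. Dividing by $w_a$ and composing with $u_a^{-1}$, we contradict \eqref{rough}.
\end{proof}

\begin{proposition}\label{prop-constant}
The function $\hat g$ is constant on $H\setminus\{0\}$.
\end{proposition}
\begin{proof}
Suppose that it is not. As $g$ is a function of the members of $\cR$, some $\hat\rho$ with $\rho\in\cR$ is not constant on the connected set $H\setminus\{0\}$. So
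\[\Omega=\{x\in H\setminus\{0\}:D\hat\rho(x)|_H\ne0\}\]
is nonempty and open in $H$.

\emph{Step 1: $QH\subseteq H$ for $Q\in\cQ$.} Let $x\in\Omega$ and $y\in\ker P$, and choose $h\in H$ with $D\hat\rho(x)h\ne0$. By \eqref{orth}, Lemma~\ref{lem-rough} applies near $t=0$ to $x_t=x+th$ and $y_t=y$. It gives $D\hat\rho(x)y=0$. For any other $\sigma\in\cR$, one of $D\hat\sigma(x)h$ and $D(\hat\rho+\hat\sigma)(x)h$ is nonzero. In either case the lemma gives $D\hat\sigma(x)y=0$. Hence $D\hat g(x)y=0$, and then \eqref{norm} and \eqref{orth} give $[y,x]=0$.

Fix $Q\in\cQ$ and let $\sigma_1=\np{Q\,\cdot}^2$ and $\sigma_2=\np{(I-Q)\,\cdot}^2$. Since $\sigma_i=\np\cdot^2\,\hat\sigma_i$, we have shown that
\begin{equation}\label{sigma}
D\sigma_1(x)\text{ and }D\sigma_2(x)\text{ vanish on }\ker P\text{ for all }x\in\Omega.
\end{equation}
The function $\psi=\sigma_1+\sigma_2$ is strictly convex, by \eqref{BCL}. Let $x\in\Omega$ and $x'=x+sQx$, where $s>0$ is so small that $Px'\in\Omega$. By homogeneity, $D\psi(x')=(1+s)D\sigma_1(x)+D\sigma_2(x)$. So \eqref{sigma} shows that both $x'$ and $Px'$ minimize $\psi$ on $x'+\ker P$. Hence $x'=Px'$, and $Qx\in H$. This proves Step 1, because $\Omega$ spans $H$.

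\emph{Step 2: each $Q\in\cQ$ commutes with $U_t$ on $H$.} The vectors $x\in H\setminus\{0\}$ whose orbit $x_t=U_tx$ is $C^\infty$ are dense in $H$. For such an $x$, we have $D\cN(x_t)\dot x_t=0$, since $\|x_t\|$ is constant. Lemma~\ref{lem-rough} with $y_t=\dot x_t$ shows that each $\hat\rho_a(x_t)$ is constant. By density, $U_t$ preserves all $\hat\rho_a$ on $H\setminus\{0\}$. It therefore preserves $\hat g$, then $\np\cdot=\cN/\hat g$, and then $\sigma_1$ and $\sigma_2$. In particular it preserves their zero sets $H\cap\ker Q$ and $H\cap\ker(I-Q)$. By Step 1, $H$ is the direct sum of these two subspaces, and Step 2 follows.

\emph{Step 3: the contradiction.} By \eqref{algebra} and the first two steps, each $B_\nu\iota$ preserves $H$ and commutes there with $A$. Thus $AB_\nu\iota\zeta=e^\ii B_\nu\iota\zeta$. Put $\xi_n=\iota\zeta_n$ and $R_n=Q_VA_n|_V$. Then
\[R_nB_\nu\xi_n-e^\ii B_\nu\xi_n\longrightarrow0\quad\text{along }\cU,\]
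and $R_n$ has norm at most $(K+3)/K\le2$ on $(V,\np\cdot)$.

Apply $B'_\nu$ and sum over $\nu$. We use the usual norm of complex $\ell_p$, for which complexification at most doubles the norm of an operator. Lemma~\ref{lem-trace} gives real diagonal operators $\Lambda_n$ with
\[\lim_\cU\np{\Lambda_n\xi_n-e^\ii\xi_n}\le2\Big(\frac2{10}+\frac1{10}\Big)\lim_\cU\np{\xi_n}=\frac35\lim_\cU\np{\xi_n}.\]
On the other hand, every real number is at distance at least $\sin1>\frac45$ from $e^\ii$, so $\np{\Lambda_n\xi_n-e^\ii\xi_n}\ge\frac45\np{\xi_n}$. Since $\lim_\cU\np{\xi_n}>0$, this is a contradiction.
\end{proof}

By Proposition~\ref{prop-constant}, $\|\cdot\|=\kappa\np\cdot$ on $H$ for some $\kappa\in[K,K+3]$. Also $\|e_t\|$ is constant, because $A|_H$ is an isometry and $\N$ is dense modulo $2\pi$. After rescaling $\zeta$, we have $\np{e_t}=1$ for all $t$. For $h\in Y$, \eqref{orth} gives
\[D\cN(e_t)h=D\cN(e_t)Ph=\kappa[Ph,e_t],\]
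whereas \eqref{norm} gives $D\cN(e_t)h=\big(g(e_t)-Dg(e_t)e_t\big)[h,e_t]+Dg(e_t)h$. Comparing the two, we obtain
\begin{equation}\label{flat}
\big|Dg_0(e_t)h-\kappa[Ph,e_t]\big|\le(K+7)\,\big|[h,e_t]\big|+(2-p)\np h\qquad(h\in Y,\ t\in\R).
\end{equation}

\subsection{Proof of Theorem~\ref{thm-example}}

By Lemma~\ref{lem-norm} and Proposition~\ref{prop-upper}, it suffices to show that $e^\ii\notin\Sigma(X_p)$ for all $p<2$ close enough to $2$. Suppose instead that $e^\ii\in\Sigma(X_{p_n})$ for a sequence $p_n\to2$. For each $n$, the previous subsection provides a space $Y_n$ and objects $P,e_t,\kappa$ satisfying \eqref{flat}.

Let $\cH$ be the ultraproduct of the spaces $(Y_n,\|\cdot\|_{p_n})$ along $\cU$. By \eqref{BCL}, its norm satisfies one inequality of the parallelogram law, and a change of variables gives the other. So $\cH$ is a Hilbert space. Its inner product is $\langle h,y\rangle=\lim_\cU[h_n,y_n]$, since the right-hand side is a linear functional of $h$ of norm at most $\|y\|_\cH$ that takes the value $\|y\|_\cH^2$ at $y$.

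The objects $\Theta_k,P,e_t,\kappa$ are bounded uniformly in $n$. They pass to the limit, and we keep their names. Then \eqref{tensor} holds for $\langle\cdot,\cdot\rangle$. Moreover $e_t=e_0\cos t+e_{\pi/2}\sin t$ has norm $1$ for all $t$, so $e_0,e_{\pi/2}$ form an orthonormal basis of a plane $E$.

Let $h\in E^\perp$. Before taking the limit, we have
\[Dg_0(y)h=2[h,y]+2\sum_{k\in\cK}c_k\,[h+D\Theta_k(y)h,\ y+\Theta_k(y)].\]
In $\cH$, \eqref{tensor} gives $\langle D\Theta_k(e_t)h,\Theta_k(e_t)\rangle=k\langle h,e_t\rangle=0$. So \eqref{flat} becomes
\begin{equation}\label{trig}
\sum_{k\in\cK}c_k\varphi_k(t)=\frac\kappa2\langle Ph,e_t\rangle,\qquad\text{where}\quad\varphi_k(t)=\langle h,\Theta_k(e_t)\rangle+\langle D\Theta_k(e_t)h,e_t\rangle.
\end{equation}

Extend $\langle\cdot,\cdot\rangle$, $P$ and $\Theta_k$ complex-linearly in each variable to $\cH_\CC$, which now carries its Hilbert norm $\|h\|^2=\langle h,\bar h\rangle$. Then \eqref{tensor} persists, and \eqref{trig} holds for all $h\in(E^\perp)_\CC$. Put $w=(e_0-\ii e_{\pi/2})/\sqrt2$. The vectors $w,\bar w$ form an orthonormal basis of $E_\CC$, and $e_t=(e^{\ii t}w+e^{-\ii t}\bar w)/\sqrt2$.

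Let $h\in(E^\perp)_\CC$ with $\|h\|\le1$. Each $\varphi_k$ is a trigonometric polynomial of degree at most $k$, bounded by $k+1$. Its coefficient at $e^{\ii kt}$ is
\[2^{-k/2}\big(\langle h,\Theta_k(w)\rangle+\langle D\Theta_k(w)h,w\rangle\big).\]
The right-hand side of the equation in \eqref{trig} has degree at most $1$. Comparing the coefficients at $e^{\ii kt}$ and using the last condition in \eqref{ck}, we get
\begin{equation}\label{cancel}
\big|\langle h,\Theta_k(w)\rangle+\langle D\Theta_k(w)h,w\rangle\big|\le\frac12\qquad(k\in\cK).
\end{equation}

Let $\cH_k\subseteq\cH_\CC$ be the closed span of the values of the multilinear map $\Theta_k$. These subspaces are invariant under conjugation, and by \eqref{tensor} they are mutually orthogonal. Let $d_k$ be the norm of the orthogonal projection of $w$ onto $\cH_k$, which is also that of the projection of $\bar w$. Then $\sum_kd_k^2\le1$.

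The unit vector $\Theta_k(w)\in\cH_k$ has components of modulus at most $d_k$ along $w$ and $\bar w$. Hence we can choose $h$ as above with $|\langle h,\Theta_k(w)\rangle|\ge1-2d_k$. The vector $D\Theta_k(w)h$ is the sum of the $k$ vectors $\Theta_k(w,\dots,h,\dots,w)\in\cH_k$. They have norm at most $1$ and are mutually orthogonal by \eqref{tensor}. Thus $|\langle D\Theta_k(w)h,w\rangle|\le\sqrt k\,d_k$.

Now \eqref{cancel} gives $\frac12\le(2+\sqrt k)d_k\le3\sqrt k\,d_k$. By the first condition in \eqref{ck},
\[1\ge\sum_{k\in\cK}d_k^2\ge\frac1{36}\sum_{k\in\cK}\frac1k>1.\]
This contradiction proves Theorem~\ref{thm-example}.\qed

\begin{thebibliography}{99}

\bibitem{Bad26}
C.~Badea.
\newblock Iterates of Ritt operators close to the identity.
\newblock arXiv:2609.27458, 2026.

\bibitem{BaiBru96}
J.-B. Baillon and R.~E. Bruck.
\newblock The rate of asymptotic regularity is $O(1/\sqrt n)$.
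\newblock In {\em Theory and Applications of Nonlinear Operators of Accretive and Monotone Type}, pages 51--81. Dekker, 1996.

\bibitem{BalCarLie94}
K.~Ball, E.~A. Carlen, and E.~H. Lieb.
\newblock Sharp uniform convexity and smoothness inequalities for trace norms.
\newblock {\em Inventiones Mathematicae}, 115:463--482, 1994.

\bibitem{BorGomTom26}
A.~Borichev, A.~Gomilko, and Yu. Tomilov.
\newblock Beurling--Kato theory, Hardy--Sobolev calculus and Ritt operators.
\newblock arXiv:2607.10507, 2026.

\bibitem{BraCom18}
M.~Bravo and R.~Cominetti.
\newblock Sharp convergence rates for averaged nonexpansive maps.
\newblock {\em Israel Journal of Mathematics}, 227:163--188, 2018.

\bibitem{BraComPav19}
M.~Bravo, R.~Cominetti, and M.~Pavez-Sign\'e.
\newblock Rates of convergence for inexact Krasnosel'skii-Mann iterations in Banach spaces.
\newblock {\em Mathematical Programming}, 175:241--262, 2019.

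\bibitem{Bru81}
R.~E. Bruck.
\newblock On the convex approximation property and the asymptotic behavior of nonlinear contractions in Banach spaces.
\newblock {\em Israel Journal of Mathematics}, 38:304--314, 1981.

\bibitem{ComSotVai14}
R.~Cominetti, J.~A. Soto, and J.~Vaisman.
\newblock On the rate of convergence of Krasnosel'ski\u{\i}-Mann iterations and their connection with sums of Bernoullis.
\newblock {\em Israel Journal of Mathematics}, 199:757--772, 2014.

\bibitem{ConCom23}
J.~P. Contreras and R.~Cominetti.
\newblock Optimal error bounds for non-expansive fixed-point iterations in normed spaces.
\newblock {\em Mathematical Programming}, 199:343--374, 2023.

\bibitem{LeeGli61}
K.~de~Leeuw and I.~Glicksberg.
\newblock Applications of almost periodic compactifications.
\newblock {\em Acta Mathematica}, 105:63--97, 1961.

\bibitem{FirLeu25}
P.~Firmino and L.~Leu\c{s}tean.
\newblock Rates of ($T$-)asymptotic regularity of the generalized Krasnoselskii-Mann-type iteration.
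\newblock arXiv:2501.09523, 2025.

\bibitem{FonLinWoj10}
V.~P. Fonf, M.~Lin, and P.~Wojtaszczyk.
\newblock A non-reflexive Banach space with all contractions mean ergodic.
\newblock {\em Israel Journal of Mathematics}, 179:479--491, 2010.

\bibitem{Glu16}
J.~Gl\"uck.
\newblock Spectral and asymptotic properties of contractive semigroups on non-Hilbert spaces.
\newblock {\em Journal of Operator Theory}, 76:3--31, 2016.

\bibitem{Hei80}
S.~Heinrich.
\newblock Ultraproducts in Banach space theory.
\newblock {\em Journal f\"ur die reine und angewandte Mathematik}, 313:72--104, 1980.

\bibitem{Jar88}
K.~Jarosz.
\newblock Any Banach space has an equivalent norm with trivial isometries.
\newblock {\em Israel Journal of Mathematics}, 64:49--56, 1988.

\bibitem{KanShe17}
C.~Kanzow and Y.~Shehu.
\newblock Generalized Krasnoselskii--Mann-type iterations for nonexpansive mappings in Hilbert spaces.
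\newblock {\em Computational Optimization and Applications}, 67:595--620, 2017.

\bibitem{KatTza86}
Y.~Katznelson and L.~Tzafriri.
\newblock On power bounded operators.
\newblock {\em Journal of Functional Analysis}, 68:313--328, 1986.

\bibitem{Kob75}
Y.~Kobayashi.
\newblock Difference approximation of Cauchy problems for quasi-dissipative operators and generation of nonlinear semigroups.
\newblock {\em Journal of the Mathematical Society of Japan}, 27:640--665, 1975.

\bibitem{Lin64}
J.~Lindenstrauss.
\newblock On nonlinear projections in Banach spaces.
\newblock {\em Michigan Mathematical Journal}, 11:263--287, 1964.

\bibitem{LinTza76}
J.~Lindenstrauss and L.~Tzafriri.
\newblock The uniform approximation property in Orlicz spaces.
\newblock {\em Israel Journal of Mathematics}, 23:142--155, 1976.

\bibitem{LinTza77}
J.~Lindenstrauss and L.~Tzafriri.
\newblock {\em Classical Banach Spaces I: Sequence Spaces}.
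\newblock Springer, 1977.

\bibitem{Lyu70}
Yu.~I. Lyubich.
\newblock On the boundary spectrum of contractions in Minkowski spaces.
\newblock {\em Siberian Mathematical Journal}, 11:271--279, 1970.

\bibitem{PelRos75}
A.~Pe{\l}czy\'nski and H.~P. Rosenthal.
\newblock Localization techniques in $L^p$ spaces.
\newblock {\em Studia Mathematica}, 52:263--289, 1975.

\bibitem{Sza78}
A.~Szankowski.
\newblock Subspaces without the approximation property.
\newblock {\em Israel Journal of Mathematics}, 30:123--129, 1978.

\end{thebibliography}
\end{document}
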